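# Nearly first-order approximation of stochastic control with metric interval temporal logic specifications for elliptic diffusions on a torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error made when a finite Markov decision process is used to maximize the probability that a diffusion with controlled drift satisfies a formula of metric interval temporal logic in dense time. The state space is a torus, the coefficients are Lipschitz, and the noise is nondegenerate. Labels change only at finitely many disjoint Lipschitz hypersurfaces that avoid the initial state. The formula may have any nesting depth and open, closed or unbounded intervals. Evaluating it at the sampling times can give the wrong limit, so we evaluate it on an interpolation that oscillates at every boundary crossing. For a Gaussian lattice chain with spatial step $h$, both the error in the optimal value and the loss of the resulting controller are $O(h\log^c(1/h))$. For the usual nearest-neighbor chain with a diagonal diffusion matrix, they are $O(h^{1/3}\log^c(1/h))$. An example shows that no method that reads the labels only at grid points computes the value with error $o(h)$ on every instance.

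## I. Introduction

Metric interval temporal logic (MITL) [2] describes tasks in which both the order of events and the delays between them matter. For a system driven by noise, the natural design goal is to make the task succeed with the largest possible probability. This paper asks how accurately a finite model can solve that problem.

Fu and Topcu [1] treat formulas that are represented by deterministic timed automata with a reachability condition. They combine the automaton with a Markov chain approximation [3]. Their main theorem asserts that the discrete optimal value converges to the dense-time one, and they leave error bounds open. A sampling-based method for the problem appears in [5]. The closest later work is by Ikeda, Yamagata and Kihara [4]. They show that the probability of the sampled formula can fail to converge to the dense-time probability, even for Brownian motion. They recover convergence for uncontrolled scalar diffusions when the only temporal operators are "eventually" and "always", without nesting.

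Other results avoid the oscillation of a diffusion at the boundary of a labeled set. The sampling theory of [6] restricts the variability of the signal. Reference [7] certifies almost-sure untimed properties, using hysteretic labels for general formulas. Reference [8] proves asymptotic optimality of abstractions in discrete time. Rates are known for the exit of an uncontrolled diffusion from a domain [9] and for path-dependent control with regular payoffs [10]. Neither covers the indicator of a nested formula.

We give a corrected scheme that converges for every MITL formula. Its error is of order $h$ up to logarithms, for the value and for the controller, and the exponent for the value is optimal among methods that read the labels only on the grid. We need neither a deterministic timed automaton nor labels aligned with the grid. We do add hypotheses absent from [1]: the noise is nondegenerate, the state space is a torus, and the label boundaries are disjoint Lipschitz hypersurfaces that avoid the initial state. The result concerns accuracy. The finite automaton in the scheme may be exponentially large in the number of time steps.

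The main step is a stability estimate. Under any control, and except with probability about $\epsilon$, all suitably oscillating signals that stay within $\epsilon$ of the path satisfy the same bounded formulas of a given depth. We then couple the chain to the diffusion at distance about $h$.

Several tools are borrowed. Finite descriptions of densely interleaved labels are familiar from the temporal logic of the real line [11]. The boundary estimate uses the translation method of Nirenberg in the form given by Savaré [12]. The rounding of Gaussians to a lattice follows [13]. Adding a stabilizing drift and removing it by Girsanov's theorem is the generalized coupling method, as in [14].

## II. Preliminaries and problem formulation

### A. The system model

The state lies in $X=\mathbb R^n/\mathbb Z^n$ and obeys
$$dx(t)=f(x(t),u(t))\,dt+g(x(t))\,dw(t),\qquad x(0)=x_0. \tag{1}$$
An *admissible control* consists of a filtered probability space $(\Omega,\mathcal F_t,P)$ satisfying the usual conditions, an $\mathcal F_t$-Wiener process $w$, and a progressively measurable process $u$ with values in a compact metric space $U$. Randomization is therefore allowed. We write $P^u$ for the probability under this control. A labeling $L:X\to2^{\mathcal{AP}}$ gives the atomic propositions that hold at each state.

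### B. Specifications

MITL formulas are built from atomic propositions with Boolean connectives and the operators $\mathcal U_I$. Here $I\subseteq[0,\infty)$ is an interval of positive length with endpoints in $\mathbb Z\cup\{\infty\}$. In the *dense-time semantics*, $\alpha\,\mathcal U_I\beta$ holds at $t$ if $\beta$ holds at some $t'\in t+I$ and $\alpha$ holds throughout $[t,t')$. We call $t'$ a witness.

As usual, $\lozenge_I\beta=\top\,\mathcal U_I\beta$ and $\square_I\beta=\neg\lozenge_I\neg\beta$. A path satisfies $\varphi$ if $\varphi$ holds at time $0$ along $L(x(\cdot))$. For Borel labelings, this event is measurable on every complete probability space [4, Sec. 4].

Let $\alpha\,\mathsf U\,\beta$ hold at $t$ if $\beta$ holds at some $t'>t$ and $\alpha$ holds on $(t,t')$. With $\gamma=\alpha\wedge(\alpha\,\mathsf U\,\beta)$ and an integer $a\ge1$, we have the standard equivalences
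$$
\begin{aligned}
\alpha\,\mathcal U_{(0,\infty)}\beta&\equiv\gamma, &
\alpha\,\mathcal U_{(a,\infty)}\beta&\equiv\square_{[0,a]}\gamma,\\
\alpha\,\mathcal U_{[0,\infty)}\beta&\equiv\beta\vee\gamma, &
\alpha\,\mathcal U_{[a,\infty)}\beta&\equiv\square_{[0,a)}\alpha\wedge\square_{[0,a]}(\beta\vee\gamma).
\end{aligned}
$$
Taking the earlier of two witnesses also gives $\alpha\,\mathcal U_I\beta\equiv\lozenge_I\beta\wedge(\alpha\,\mathcal U_{I+[0,\infty)}\beta)$. Thus a formula with bounded intervals can be rewritten using only $\mathsf U$ and $\lozenge_I$ with bounded $I$. The *rank* of a formula in this form is the nesting depth of these two operators.

### C. Problem formulation

**Problem 1.** Given $\varphi$, approximate $V=\sup_uP^u(\varphi)$ by the value of a finite-state Markov decision process (MDP), construct a nearly optimal admissible control, and bound both errors.

The following elementary instance of the failure found in [4] shows that sampling does not suffice.

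**Example 1.** Let $x$ be Brownian motion on the circle, started at $0$. Let $\mathsf p$ hold on $[-\frac14,\frac14)$, and let $\varphi=\mathsf p\,\mathcal U_{[0,1]}\neg\mathsf p$. A path that exits at $\frac14$ by time $1$ satisfies $\varphi$. A path that exits at $-\frac14$ does not, because $\neg\mathsf p$ has no first instant. Sampling counts both exits, so its limit is twice the correct probability.

## III. Main result

We first identify changes of a signal that no formula of a given rank can detect. We then show that small perturbations of a diffusion path are, with high probability, changes of this kind. The scheme and its error bound follow. Two assumptions are in force throughout.

**Assumption 1.** The drift $f$ is continuous, and Lipschitz in $x$ uniformly in $u$. The $n\times n$ matrix $g$ is Lipschitz and everywhere invertible. We write $\Sigma=gg^{T}$.

**Assumption 2.** There are finitely many disjoint compact connected hypersurfaces without boundary, called *walls*, each locally the graph of a Lipschitz function after a rotation. Their union $W$ does not contain $x_0$. The components of $X\setminus W$ are called *regions*. Each wall $\omega$ has a region $\omega^+$ on one side and a different region $\omega^-$ on the other. The labeling is constant on each region and on each wall.

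Constants $C,c>0$ may change from line to line. They may depend on $f,g,W,x_0$ and the formula, but never on the control.

### A. Signals and their skeletons

A *signal* $z$ assigns a region or a wall to each $t\ge0$, and formulas are evaluated on its labels. Let $Z$ be the set of its wall times.

**Definition 1.** A signal is *regular* if:

- $Z$ is compact and has no isolated points;
- $z$ is locally constant off $Z$;
- whenever $z(t)=\omega$ is a wall, $z$ takes exactly the values $\omega,\omega^+,\omega^-$ on every sufficiently small neighborhood of $t$.

The components of $[0,\infty)\setminus Z$ are its *excursions*. Their endpoints in $Z$ are their *ends*.

The *type* of a time outside $Z$ is its region. The type of a wall time consists of its wall $\omega$ and a symbol $0_+$, $0_-$ or $*$. The symbol records whether an excursion in $\omega^+$, an excursion in $\omega^-$, or no excursion begins there. Near $\omega$ there are thus five types, written $+,-,0_+,0_-,*$.

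The right end of an excursion has type $*$, since it is not isolated in $Z$. Every neighborhood of a wall time contains all five types. Indeed, it contains a wall time lying between two others, and hence complete excursions on both sides of the wall.

An open interval is *plain* if it has no wall times. It is *mixed* if its wall times belong to a single wall and accumulate at both of its endpoints.

**Lemma 1.** Let $(s,s')$ be mixed for a regular signal. Suppose that the truth values of $\alpha,\beta$ on it are functions $\alpha[\theta],\beta[\theta]$ of the type $\theta$. Let $\gamma=\alpha\,\mathsf U\,\beta$.

1. If all five values $\alpha[\theta]$ are true, then throughout $[s,s')$,
$$\gamma=\textstyle\bigvee_\theta\beta[\theta]\ \vee\ \beta(s')\ \vee\ (\alpha(s')\wedge\gamma(s')).$$
2. Otherwise $\gamma(s)$ and $\gamma[*]$ are false, and $\gamma[\pm]=\gamma[0_\pm]=\alpha[\pm]\wedge(\beta[\pm]\vee\beta[*])$.

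The same rule applies to a plain interval on which $\alpha,\beta$ are constant, with the five values taken equal.

*Proof.* For $t\in[s,s')$, the interval $(t,s')$ contains all five types. This gives the first case. In the second case, $\alpha$ fails arbitrarily near every wall time of $(s,s')$. So $t$ must lie in an excursion or begin one, and the witness must lie in that excursion or at its right end. The plain case is immediate. ∎

Fix an integer $N\ge2$, and call the intervals $[j/N,(j+1)/N]$ *base intervals*. A regular signal is *tame* if it meets at most one wall in each base interval.

The *skeleton* of a tame signal is the following sequence of periodic, locally finite sets. Let $K_0=N^{-1}\mathbb Z$. To obtain $K_{l+1}$ from $K_l$, take every excursion whose closure meets $K_l$, and add all integer translates of its ends.

The *pieces of level $l$* are the points of $K_l$ and the open intervals between consecutive points. If an open piece $J$ meets $Z$, put
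$$\underline t=\inf(Z\cap J),\qquad \overline t=\sup(Z\cap J). \tag{2}$$
Both points belong to $K_{l+1}$. They cut $J$ into a mixed interval and at most two plain ones.

**Lemma 2.** Let tame signals $z,z'$ agree outside an open interval $H$ that is mixed for both and disjoint from $K_m(z)$. Then they agree at time $0$ on all formulas of rank at most $m$.

*Proof.* Use the pieces of $z$ for both signals. The signals meet the same wall in $H$, and their types agree outside $H$. At each level $l\le m$, the interval $H$ lies in one piece, so the points (2) are the same for both.

Let $E$ be the set of times of a given type in a given piece of level $l$. Within a plain or mixed part of the piece, $E$ is either empty or accumulates at both endpoints. Hence $E$ is nonempty for both signals or for neither. If it is nonempty, $\inf E$ and $\sup E$ lie in $K_{l+1}$, are the same for both signals, and are each attained for both or for neither.

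We show by induction that, for a formula of rank $l\le m$, truth depends only on the piece of level $l$ and the type, in the same way for both signals. Atomic propositions and Boolean connectives are clear. Suppose the claim holds for $\alpha,\beta$ at a level $l<m$.

The truth set of $\lozenge_I\beta$ is a union of sets $E-I$. Each $E$ has diameter less than $1$, while $I$ has length at least $1$. Thus $E-I$ is an interval with endpoints in $K_{l+1}$, and it is the same interval for both signals.

For $\alpha\,\mathsf U\,\beta$, cut the pieces of level $l$ at the points (2). After the last wall time, the signals are equal and all truth values are constant. Apply Lemma 1 backward through the finitely many earlier intervals. ∎

**Definition 2.** A tame signal is *$(l,\lambda)$-separated* if:

- **(S1)** distinct points of $K_l$ are more than $\lambda$ apart;
- **(S2)** $K_0$ contains no wall time, and no two wall times in $K_l$ differ by a nonzero integer.

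We will use the following fact for $l\ge1$.

**(F)** If (S2) holds at level $l-1$, every point of $K_l\setminus K_{l-1}$ is an integer translate of an end of an excursion that *contains* a point of $K_{l-1}$. If (S2) holds at level $l$, every wall time in $K_l$ is itself such an end.

The second assertion follows from the first, at levels up to $l$, and (S2). The first is clear for $l=1$. For larger $l$, suppose an excursion has an end in $K_{l-1}$. That end borders only one excursion, which by induction contains a point of $K_{l-2}$. This proves (F).

**Lemma 3.** Let $z,z'$ be $(m+3,\lambda)$-separated. Suppose they agree outside an open interval $Y$ of length at most $\lambda$ whose endpoints are not wall times. Then they agree at time $0$ on all formulas of rank at most $m$.

*Proof.* If neither signal has a wall time in $Y$, they are equal. Otherwise assume that $z$ has one, and use its skeleton.

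Suppose first that $Y\cap K_{m+1}=\emptyset$. Apply (2) to the piece of level $m$ that contains $Y$. The resulting interval $(\underline t,\overline t)$ contains $\overline Y$ and is mixed for both signals. Lemma 2 applies.

Now suppose $s\in Y\cap K_{m+1}$. Then $s$ is a wall time, since otherwise its excursion would have an end in $Y\cap K_{m+2}$, contrary to (S1). By (F), $s$ is an end of an excursion containing a point of $K_m$. We treat a right end; the construction for a left end is the mirror image.

Let $s^-<s<s^+$ be consecutive points of $K_{m+2}$. They lie in one base interval, and $(s^-,s)$ is plain. For an integer $i\ne0$ with $s+i\ge0$, the time $s+i$ lies in an excursion by (S2). The ends of that excursion belong to $K_{m+2}$, so $(s^-,s^+)+i$ is plain.

Put $\overline t=\sup(Z\cap(s,s^+))\in K_{m+3}$. Then $(s,\overline t)$ is mixed for $z$, and (S1) gives $\overline Y\subset(s^-,\overline t)$. Consequently $z'$ has a first wall time $s'$ in $(s^-,\overline t)$, and $(s',\overline t)$ is mixed for $z'$.

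Choose an increasing homeomorphism $\pi$ of $\mathbb R$ that commutes with integer shifts, sends $s$ to $s'$, and is the identity outside $\mathbb Z+(s^-,\overline t)$. Since $\pi(0)=0$ and $\pi(t+I)=\pi(t)+I$, the tame signals $z'$ and $z'\circ\pi$ satisfy the same formulas at time $0$. The other translates of $(s^-,\overline t)$ are plain, so $z'\circ\pi$ differs from $z$ only in $(s,\overline t)$. This interval is mixed for both and avoids $K_m$. Lemma 2 applies again. ∎

### B. Stability of the satisfaction probability

For small $\epsilon>0$, set
$$\Lambda=\log(1/\epsilon),\quad N=\lceil\Lambda^2\rceil,\quad M=\lceil\epsilon^{-2}\rceil,\quad \eta=\frac1{NM},\quad \lambda=\epsilon^2\Lambda^2 .$$
In this subsection, $A\preceq B$ means $A\le C\Lambda^cB$. Let $\langle k\rangle=1+|k|$ and $S=\{y:\operatorname{dist}(y,W)\le2\epsilon\}$.

The *reference diffusion* has generator $\mathcal L=\frac12\operatorname{div}(\Sigma\nabla)$. It is the solution of (1), unique in law, with the bounded drift $\frac12\operatorname{div}\Sigma$ in place of $f$ [15]. Its semigroup $\mathsf P_s$ is self-adjoint on $L^2(X)$. So is the semigroup $\mathsf P^G_s$ killed outside an open set $G$, which corresponds to the form $\mathcal E(\psi)=\frac12\int\nabla\psi^T\Sigma\nabla\psi$ on $H^1_0(G)$ [16]. The transition density is at most $Cs^{-n/2}$ for $s\le1$, and at least $c$ for $s=1$ [17]. Let $\mathbb Q$ be the stationary law of this diffusion, whose marginals are uniform.

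**Lemma 4.** For each region $D$, there is an open set $G\supseteq\{\operatorname{dist}(\cdot,D)\le2\epsilon\}$ such that, for integers $0\le k\le M$,
$$\|1_S\mathsf P_{k\eta}1_S\|\preceq\langle k\rangle^{-1/2},\qquad
\|1_S\mathsf P^G_{k\eta}1_S\|\preceq\langle k\rangle^{-3/2},\qquad
\|1_S\mathsf P^G_{k\eta}1\|\preceq\epsilon^{1/2}\langle k\rangle^{-1/2}.$$
The first two norms are operator norms on $L^2$. The third is the $L^2$ norm of a function.

*Proof.* The case $k=0$ follows from $\operatorname{vol}S\le C\epsilon$. In each graph chart, apply the one-dimensional Sobolev inequality on vertical lines. This gives
$$\|1_S\psi\|^2\le C\epsilon\|\psi\|(\|\psi\|+\|\nabla\psi\|).$$
By the spectral theorem, $\|1_S\mathsf P_s1_S\|=\|1_S\mathsf P_{s/2}\|^2\le C\epsilon s^{-1/2}$ for $s\le1$.

Patch the outward vertical directions of the charts of $\partial D$ by a partition of unity. We obtain a smooth field $v$ whose outward normal component is at least $c$ almost everywhere on $\partial D$. Along its flow $\Phi$, the height above each local graph increases at a rate bounded below. Hence, for a suitable $r=C\epsilon$:

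- $G=\Phi_r(D)$ contains the required neighborhood of $D$;
- $G'=\Phi_{-r}(D)$ is disjoint from $S$;
- $X\setminus G'$ is invariant under the forward flow.

Let $\psi$ be in the domain of the killed generator, extended by zero, and let $\psi'=\psi\circ\Phi_{2r}$. Then $\psi'\in H_0^1(G')\subset H^1_0(G)$. Since $\Sigma$ is Lipschitz, a change of variables gives $\mathcal E(\psi')\le(1+Cr)\mathcal E(\psi)$. Also $\|\psi'-\psi\|\le Cr\|\nabla\psi\|$. Therefore
$$\mathcal E(\psi'-\psi)=\mathcal E(\psi')-\mathcal E(\psi)+2(\mathcal L\psi,\psi'-\psi)\le Cr\|\nabla\psi\|(\|\nabla\psi\|+\|\mathcal L\psi\|).$$
Outside $G'$ we have $\psi'=0$ and $\psi=-\int_0^{2r}(v\cdot\nabla\psi)\circ\Phi_\tau\,d\tau$. It follows that
$$\|1_S\psi\|^2\le Cr^2\int_{X\setminus G'}|\nabla\psi|^2\le C\epsilon^3\|\nabla\psi\|(\|\nabla\psi\|+\|\mathcal L\psi\|). \tag{3}$$
For $\psi=\mathsf P^G_s\phi$ with $\|\phi\|=1$, the spectral theorem gives $\|\nabla\psi\|\le Cs^{-1/2}$ and $\|\mathcal L\psi\|\le s^{-1}$. Thus $\|1_S\mathsf P^G_s1_S\|=\|1_S\mathsf P^G_{s/2}\|^2\le C\epsilon^3s^{-3/2}$.

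Finally, let $\epsilon^2\le s\le1$ and $\phi=\min(1,\operatorname{dist}(\cdot,X\setminus G)/\sqrt s)$. Then $\|1_G-\phi\|\le Cs^{1/4}$ and $\|\nabla\phi\|\le Cs^{-1/4}$. Apply the spectral theorem separately to $1_G-\phi$ and $\phi\in H_0^1(G)$. For $\psi=\mathsf P^G_s1$, this gives $\|\nabla\psi\|\le Cs^{-1/4}$ and $\|\mathcal L\psi\|\le Cs^{-3/4}$. By (3), $\|1_S\psi\|^2\le C\epsilon^3/s$. For $s<\epsilon^2$, the same bound follows from the volume of $S$.

Since $\epsilon^2/\eta\preceq1$, all three claims follow. ∎

The next lemma counts the ways in which a skeleton can be formed. Fix a finite set of *tracks*. An *arc* is an interval $[a,b]\subseteq[-M,2M]$ with integer ends $a\le b$, assigned to a track. A *diagram* is a sequence of arcs such that:

- of two arcs on the same track, one ends no later than the other begins;
- each arc contains $0$, $M$, or an end of an earlier arc on another track.

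The *marks* are $-2M,0,M,3M$ and the ends of the arcs, counted with multiplicity. Let $\Gamma$ be the minimum of $\langle s-s'\rangle$ over pairs of marks. On each track, the arcs leave *gaps* in $[-2M,3M]$, possibly of length zero. Define
$$\mathrm{wt}=\prod_{\text{tracks}}\Big(\langle5M\rangle^{1/2}\prod_{\text{arcs}}\langle\text{length}\rangle^{-3/2}\prod_{\text{gaps}}\langle\text{length}\rangle^{-1/2}\Big).$$

**Lemma 5.** For each fixed $q$, the sum of $\mathrm{wt}\cdot\Gamma^{-1/2}$ over diagrams with $q$ arcs is $\preceq M^{-1/2}$.

*Proof.* The empty diagram has $\mathrm{wt}=1$ and $\Gamma=\langle M\rangle$. To extend a diagram, we choose a track, a gap $[e,e']$ on it, and a permitted mark $s$ in that gap. There are boundedly many such choices. We then choose $e\le a\le s\le b\le e'$. Put
$$A=\langle a-e\rangle,\quad A'=\langle s-a\rangle,\quad B'=\langle b-s\rangle,\quad B=\langle e'-b\rangle,\quad E=\langle b-a\rangle.$$
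The weight is multiplied by
$$\varrho=\langle e'-e\rangle^{1/2}(AB)^{-1/2}E^{-3/2}\le E^{-3/2}A^{-1/2}+E^{-1}(AB)^{-1/2}+E^{-3/2}B^{-1/2}.$$
Since $E\ge\max(A',B')$,
$$\varrho\le(AA')^{-1/2}\big(B'^{-1}+(BB')^{-1/2}\big)+(BB')^{-1/2}\min\big(A'^{-1},(A'B')^{-1/2}\big). \tag{4}$$
For any marks $o,o'$, the Cauchy–Schwarz inequality gives
$$\textstyle\sum_a\langle a-o\rangle^{-1/2}\langle a-o'\rangle^{-1/2}\le C\log M. \tag{5}$$
Use the first entry of the minimum in (4). Each term then has two factors of the kind in (5) for $a$, and two for $b$. Hence $\sum_{a,b}\varrho\preceq1$.

As a mark, $s$ is different from $e$ and $e'$. Thus $A+A'\ge\Gamma$, and
$$(AA')^{-1/2}\le\Gamma^{-1/2}(A^{-1/2}+A'^{-1/2}).$$
The same holds for $B,B'$. Apply these bounds to the leading factor of each summand in (4), and use the second entry of the minimum. Each term now has the factor $\Gamma^{-1/2}$, one factor for $a$, and two for $b$. By (5), for every old mark $o$,
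$$\textstyle\sum_{a,b}\varrho\,\langle a-o\rangle^{-1/2}\preceq\Gamma^{-1/2}.$$
The symmetric bound holds with $\langle b-o\rangle^{-1/2}$.

Because $\langle b-a\rangle\ge\langle a-s\rangle$, the new minimum $\Gamma'$ satisfies
$$\Gamma'^{-1/2}\le\Gamma^{-1/2}+\textstyle\sum_o\big(\langle a-o\rangle^{-1/2}+\langle b-o\rangle^{-1/2}\big).$$
So $\sum_{a,b}\varrho\,\Gamma'^{-1/2}\preceq\Gamma^{-1/2}$, and induction on $q$ finishes the proof. ∎

Fix an integer $1\le T\le\Lambda^3$. Let $z^x(t)$ be the region or wall containing $x(t\wedge T)$. A signal $z$ is *$\epsilon$-close* to $x$ if it is regular, has no wall time after $T$, and satisfies $\operatorname{dist}(x(t),z(t))\le\epsilon$ for all $t\le T$.

**Proposition 1.** Fix $m$. Under any admissible control, the following holds outside an event of probability $\preceq\epsilon$. The signal $z^x$ is regular, and every signal $\epsilon$-close to $x$ agrees with $z^x$ at time $0$ on all formulas of rank at most $m$. The constants depend only on $m,f,g,W,x_0$.

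*Proof.* *Step 1: decoupling.* Let $J\subseteq[0,1]$ be a base interval. Let $i_1,\dots,i_r$ be distinct nonnegative integers with $r\le2m+6$ and $i_\nu+J\ne[0,1/N]$. For every Borel set $B$ of $r$-tuples of path segments,
$$P^u\big((x|_{i_\nu+J})_\nu\in B\big)\le CN^{rn/2}\,\mathbb Q^{\otimes r}(B)+e^{-cN}. \tag{6}$$
To see this, extend each interval to the left by $1/N$. The extended intervals do not overlap. On them, change the drift to the reference drift by Girsanov's theorem. The martingale in the exponent has quadratic variation at most $C/N$, so the density is at least $\frac12$ except with probability $e^{-cN}$. Under the new measure, condition successively at the beginnings of the extended intervals, and use the bound $CN^{n/2}$ on the transition density. This proves (6).

*Step 2: typical paths.* Call $t$ *far* if $\operatorname{dist}(x(t),W)>\epsilon$. Fix $r_0>0$ much smaller than the distances between walls and the distance from $x_0$ to $W$. Outside an event of probability $\preceq\epsilon$, the following hold on $[0,T]$:

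1. The path moves at most $r_0$ in time $1/N$, and at most $\epsilon$ in time $\eta$.
2. The times $0$ and $T$ are far, and every interval of length $\lambda/2$ contains a far time.
3. The signal $z^x$ is regular.

The first statement follows from the exponential martingale inequality. The statement about $T$ follows from (6). For the others, Assumption 1 gives, conditionally on $\mathcal F_t$ and for $s\le1$,
$$\mathbb E\big|x(t+s)-x(t)-g(x(t))(w(t+s)-w(t))\big|\le Cs. \tag{7}$$
For $s\ge\epsilon^2$, a cube of side $\sqrt s$ meets $S$ in volume at most $C\epsilon s^{(n-1)/2}$. Hence the conditional probability that $t+s$ is not far is at most $C\epsilon/\sqrt s+Cs/\epsilon$. For small $\epsilon$, this is at most $\frac12$ when $s$ is a large fixed multiple of $\epsilon^2$. An interval of length $\lambda/4$ allows $c\Lambda^2$ successive trials, and a union bound proves the second statement.

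For the third, Girsanov's theorem allows us to take $f=0$. At each wall point, both sides contain an open cone. By (7) and Blumenthal's law, a path started there immediately visits both sides, and thus returns to the wall immediately. By the strong Markov property, this holds at the first wall time after each rational time. Every wall time is such a time or a limit of such times. Since $T$ is far, $z^x$ is regular.

On this event, every $\epsilon$-close signal is tame, has no wall time in $[0,1/N]$, and equals $z^x$ at far times.

*Step 3: a failure of separation leaves a pattern.* Suppose an $\epsilon$-close signal is not $(m+3,\lambda)$-separated. Let $l$ be the first level at which (S1) or (S2) fails. Modulo $1$, the offending points can be chosen in one base interval $J$. Regard the intervals $i+J$ as tracks, each identified with $J$.

For each offending point outside $K_0$, take the excursion supplied by (F). Cut it to the track containing the relevant end. It then contains an endpoint of $J$ or an interior point of a lower level. In the latter case, repeat the procedure for that point, whose generating wall time lies on another track. List the resulting intervals, without repetition, in the order in which they generate one another.

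If (S2) fails, append an interval of length zero at an offending wall time. Choose one in $K_0$, or one on a track other than that of the generating end.

There are at most $2m+6$ intervals, and they obey the two rules for a diagram. Each has at least one *uncut* end, meaning one retained as a wall time of the signal. Among the uncut ends and the endpoints of $J$, two are within $\lambda$ of each other.

Round the ends down to the grid of spacing $\eta$ in $J$, identified with $\{0,\dots,M\}$. Rounding preserves both rules. We obtain a *pattern*: a list of arcs, with a region for each arc and a record of which ends were cut. For an appended interval at the wall $\omega$, use the region $\omega^+$. By Step 2, the path *realizes* this pattern, in the following sense. It stays in the corresponding set $G$ of Lemma 4 along each arc, and it lies in $S$ at every uncut end.

*Step 4: the probability of the patterns.* Consider one track under $\mathbb Q$, first without cut ends. By the Markov property, the probability of realizing its arcs is an inner product $(1_S,\mathsf O1_S)$. Here $\mathsf O$ is an alternating product of the first two operators of Lemma 4. As $\|1_S\|^2\le C\epsilon$, this probability is
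$$\preceq\epsilon\prod_{\text{arcs}}\langle\text{length}\rangle^{-3/2}\prod_{\text{inner gaps}}\langle\text{length}\rangle^{-1/2}.$$
Both outer gaps have length between $M$ and $4M$, so this expression is comparable to the factor of the track in $\mathrm{wt}$.

If the first arc $[0,b]$ is cut at $0$, use self-adjointness and the third bound of Lemma 4. The factor for that arc becomes
$$\langle b\rangle^{-1/2}\le C\textstyle\sum_{a=-M}^{0}\langle b-a\rangle^{-3/2}.$$
An arc cut at $M$ is treated symmetrically. Thus the probability of a pattern under $\mathbb Q^{\otimes r}$ is $\preceq$ the total weight of the diagrams obtained by extending its cut ends.

Each such diagram has $\Gamma\le2+\lambda/\eta\preceq1$, and arises from boundedly many patterns. By Lemma 5, their total weight is $\preceq M^{-1/2}\le\epsilon$. Apply (6) to the union of the pattern events. There are $\preceq1$ choices of $J$ and the tracks. Outside an event of probability $\preceq\epsilon$, therefore, *every* $\epsilon$-close signal is $(m+3,\lambda)$-separated.

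*Step 5: passing between signals.* Choose far times $0=t_0<\dots<t_k=T$ with spacing at most $\lambda$. Given an $\epsilon$-close signal $z$, let $z_j$ equal $z$ up to $t_j$ and $z^x$ afterward. The signals $z$ and $z^x$ agree near $t_j$, so $z_j$ is $\epsilon$-close, and hence separated. Lemma 3 applies to each pair $z_j,z_{j+1}$. Since $z_0=z^x$ and $z_k=z$, the proof is complete. ∎

We next remove unbounded intervals. For an integer $R$ larger than all finite endpoints in $\varphi$, let $\varphi_R$ be obtained by intersecting every interval with $[0,R]$.

**Lemma 6.** Under any admissible control, $\varphi$ and $\varphi_R$ disagree at time $0$ with probability at most $Ce^{-cR}$.

*Proof.* Call a universally measurable set of paths *local* if it is determined by an initial segment of fixed finite length. Write $x^t=x(t+\cdot)$. For a local set $B$:

- if $\mathbb Q(B)=0$, then $P^u(x^t\in B)=0$ for every $t>0$;
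- if $\mathbb Q(B)>0$, then $P^u(x^{t+1}\in B\mid\mathcal F_t)\ge c_B>0$, uniformly in $u$ and $t$.

Both statements follow from Girsanov's theorem and the reference density bounds. For the second, also use the Cauchy–Schwarz inequality and the bounded conditional second moment of the Girsanov density.

For each subformula $\psi$, we construct local sets $A^\psi_R$ with two properties, for every control and every $t\ge0$. First, $P^u(x^t\notin A_R^\psi)\le Ce^{-cR}$. Second, almost surely on $\{x^t\in A^\psi_R\}$, the formulas $\psi$ and $\psi_R$ agree throughout $[t,t+1]$.

For an atomic proposition, take all paths. For Boolean connectives, take intersections. For $\psi=\alpha\,\mathcal U_I\beta$, begin by requiring $x^j\in A_R^\alpha\cap A_R^\beta$ for $j=0,\dots,R$. The factor $R+1$ in the union bound is absorbed by decreasing $c$. This suffices if $I$ is bounded.

Otherwise, let $a=\inf I$. Let $B_R$ consist of the paths in $A^\beta_R$ on which $\beta_R$ holds somewhere in $[0,1]$.

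Suppose $\mathbb Q(B_R)=0$ for every $R$. Letting $R\to\infty$ shows that, for each $t>0$, almost surely $\beta$ fails throughout $[t,t+1]$. So almost surely $\beta$ fails at all positive times, and truncating $I$ changes nothing.

Suppose instead that $\mathbb Q(B_{R_0})>0$ for some $R_0$. Successive trials of this fixed local event show that $\beta$ holds somewhere in $[t+a+2,t+R]$, except with probability $Ce^{-cR}$. Add to $A_R^\psi$ the requirement that $\beta_R$ hold somewhere in $[a+2,R]$. The first property is preserved. For a time in $[t,t+1]$, any witness more than $R$ ahead can now be replaced by this earlier occurrence of $\beta$. This gives the second property. ∎

### C. Markov chain approximation

Let $1/h$ be a large integer and $p=\log(1/h)$. From now on, $A\preceq B$ means $A\le Cp^cB$. We define two chains on $h\mathbb Z^n$, started at a grid point nearest to $x_0$. Each projects to a finite MDP on $X$. The time step is $\delta$, with $1/\delta$ an integer, and $d=(h,\delta)$.

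**(G) The Gaussian lattice chain.** Take $1/\delta=\lfloor(hp)^{-2}\rfloor$ and
$$P^d(y,a,y')\ \propto\ \exp\Big(-\frac{|g(y)^{-1}(y'-y-f(y,a)\delta)|^2}{2\delta}\Big).$$
Set $\rho=h$ and $\ell=\delta$.

**(N) The nearest-neighbor chain of [1], [3].** Suppose $\Sigma$ is diagonal. The chain moves by $\pm h$ in coordinate $i$ with probability
$$\delta\big(\Sigma_{ii}(y)/(2h^2)+\max(\pm f_i(y,a),0)/h\big),$$
and otherwise stays in place. The step $\delta$ is small enough that these probabilities sum to at most $1$. Set $\rho=h^{1/3}$ and $\ell=\delta\lceil h^{4/3}/\delta\rceil$.

Write $y_k,a_k$ for the states and actions. *Block $j$* consists of the steps in the time interval $[j\ell,(j+1)\ell]$. Let $\bar y_j$ be its initial state, and let $O_j$ be the largest distance of a state of the block from $\bar y_j$. Put
$$\hat F_j(y)=\delta\sum_{j\ell\le k\delta<(j+1)\ell}f(y,a_k).$$

We use two known inequalities. If a martingale $\mathcal M$ starts at zero and has predictable quadratic variation $\mathsf V$, then for $p\ge2$ [18],
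$$\big\|\max|\mathcal M|\big\|_p\le Cp\big(\|\mathsf V^{1/2}\|_p+\|\max|\Delta\mathcal M|\|_p\big). \tag{8}$$
In discrete time, the right side is at most $Cp(\sum_k\|\Delta\mathcal M_k\|_p^2)^{1/2}$. For continuous martingales, (8) is the Burkholder–Davis–Gundy inequality.

Next, let $\zeta_k$ be independent centered vectors bounded by $h$, and let $r>0$. By Zaitsev's theorem [19] and Strassen's coupling theorem, their sum can be coupled to a centered Gaussian vector $\zeta$ of the same covariance so that
$$P\big(|\textstyle\sum_k\zeta_k-\zeta|>r\big)\le Ce^{-cr/h}. \tag{9}$$
These constants depend only on $n$.

**Lemma 7.** Let $\xi_j$ be the increment of an $\mathcal F_t$-Wiener process over block $j$. There is a rule that generates block $j$ of the chain at time $(j+1)\ell$, using $\xi_j$, the actions, its own past and fresh random numbers, with the following properties.

Suppose the actions are given by a deterministic policy of the MDP. Alternatively, suppose the actions of block $j$ are $\mathcal F_{(j-1)\ell}$-measurable for $j\ge1$, and constant for $j=0$. Then:

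1. The sequence $(y_k,a_k)$ is adapted to a filtration $\mathcal G_k$, and the law of $y_{k+1}$ given $\mathcal G_k$ is within $\delta h^2$ of $P^d(y_k,a_k,\cdot)$ in total variation.
2. With $e_j=\bar y_{j+1}-\bar y_j-\hat F_j(\bar y_j)-g(\bar y_j)\xi_j$, we have
$$\|O_j\|_p\preceq\sqrt\ell,\qquad \big\|\textstyle\sum_{i\le j}e_i\big\|_p\preceq\rho\qquad(j\ell\le p^3).$$

*Proof.* *Chain (G).* Let $\phi_s$ be the density of $N(0,sI)$. Write a step as
$$y_{k+1}=y_k+f(y_k,a_k)\delta+g(y_k)\chi_k.$$
The vector $\chi_k$ ranges over a translate $\mathbb L_k$ of the lattice $g(y_k)^{-1}h\mathbb Z^n$. Let $v_k$ be its covolume. Nonzero vectors of the dual lattice have length at least $c/h$. Poisson summation therefore gives, uniformly in $b\in\mathbb R^n$ and $s\ge\delta/4$,
$$v_k\sum_{\chi\in\mathbb L_k}\phi_s(\chi-b)=1+O(\varsigma),\qquad\varsigma=e^{-cp^2}. \tag{10}$$

The rule carries a remainder $\mu_k$, so that rounding errors do not accumulate. Draw $\mu_0$ with density $\phi_{\delta/2}$ at time $0$. Given $\xi_k$, draw $\chi_k\in\mathbb L_k$ with probability proportional to $\phi_{\delta/4}(\chi-\mu_k-\xi_k/2)$, and set
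$$\mu_{k+1}=\mu_k+\xi_k-\chi_k.$$
Use (10) and the identity $\phi_\delta(\xi)\phi_{\delta/4}(b-\xi/2)=\phi_{\delta/2}(b)\phi_{\delta/2}(\xi-b)$. Given $\mathcal F_{k\delta}$, the pair $(\chi_k,\mu_{k+1})$ has density
$$(1+O(\varsigma))\,v_k\,\phi_{\delta/2}(\chi-\mu_k)\,\phi_{\delta/2}(\mu) \tag{11}$$
with respect to counting measure times Lebesgue measure.

Let $\mathcal G_0$ be trivial and $\mathcal G_{k+1}=\mathcal F_{k\delta}\vee\sigma(y_{k+1})$. Under either hypothesis, $a_k$ is $\mathcal G_k$-measurable. By (11), the density of $\mu_k$ given $\mathcal G_k$ is $(1+O(\varsigma))\phi_{\delta/2}$. Integrating (11) against this density gives
$$P(\chi_k=\chi\mid\mathcal G_k)=(1+O(\varsigma))\,v_k\phi_\delta(\chi).$$
Together with (10), this proves the first claim.

The Gaussian bounds on $\mu_k,\xi_k,\mu_{k+1}$ give $\|O_k\|_{2p}\preceq\sqrt\delta$. Since $e_k=g(y_k)(\mu_k-\mu_{k+1})$,
$$\sum_{k\le j}e_k=g(y_0)\mu_0-g(y_j)\mu_{j+1}+\sum_{k=1}^{j}\big(g(y_k)-g(y_{k-1})\big)\mu_k.$$
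The $k$th term of the last sum is $\mathcal G_{k+1}$-measurable and has $L^p$ norm $\preceq\delta$. Its conditional mean given $\mathcal G_k$ has norm $\preceq\varsigma\delta$. By (8), the whole expression has norm $\preceq\sqrt\delta\preceq h$.

*Chain (N).* Within block $j$, let the $\zeta_k$ be independent steps of the nearest-neighbor chain with zero drift and with $\Sigma$ frozen at $\bar y_j$. Their sum has covariance $\ell\Sigma(\bar y_j)$. Draw them conditionally on $\xi_j$, using the coupling (9) with $r=hp^3$. The Cauchy–Schwarz inequality and (8) give
$$\big\|\textstyle\sum_k\zeta_k-g(\bar y_j)\xi_j\big\|_p\preceq h.$$
Then draw the true steps in order, each maximally coupled with its $\zeta_k$. Let $\mathcal G_k$ be generated by $\mathcal F_{j\ell}$ and the earlier true and frozen steps of the block. The first claim holds with no error, and (8) gives $\|O_j\|_p\preceq\sqrt\ell$.

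The two versions of step $k$ differ with conditional probability at most $C\delta h^{-2}(|y_k-\bar y_j|+h)$. Hence the martingale
$$\textstyle\sum_k\big(y_{k+1}-y_k-f(y_k,a_k)\delta-\zeta_k\big)$$
has jumps at most $Ch$ and predictable variation at most $C\ell(O_j+h)$ over the block. Its norm is $\preceq\ell^{3/4}+h\preceq h$.

So $e_j$ is the sum of a term of norm $\preceq h$ that is centered given $\mathcal F_{j\ell}$, and a term bounded by $C\ell O_j$. By (8), the partial sums have norm $\preceq h/\sqrt\ell+\sqrt\ell\preceq h^{1/3}$. ∎

### D. Optimal planning with the corrected monitor

Set $R=\lceil p^2\rceil$, and let $T$ be one plus the sum of the right endpoints in $\varphi_R$. Then $T\le Cp^2$. The truth of $\varphi_R$ at time $0$ depends only on $[0,T]$, and its rank does not depend on $h$.

For a grid point $y$, let $\omega(y)$ be a nearest wall, with ties broken by a fixed order. Let $D(y)$ be the region containing $y$, or $\omega^+$ if $y$ lies on the wall $\omega$.

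The *monitor* reads $y_0,\dots,y_{T/\delta}$. Step $k$ is a *crossing* if $D(y_k)\ne D(y_{k+1})$. The monitor rejects unless, at every crossing, both points have the same nearest wall $\omega$ and their regions are $\omega^+,\omega^-$ in some order. If this test is passed, it forms a signal $\hat z$ as follows.

- At a crossing, scale the middle-thirds Cantor set to $[k\delta,(k+1)\delta]$. Assign $\omega$ to this set, $\omega^+$ to its gaps of odd generation, and $\omega^-$ to its gaps of even generation.
- At every other time, set $\hat z(t)=D(y_{\lfloor(t\wedge T)/\delta\rfloor})$.

The signal $\hat z$ is regular. The monitor accepts if $\hat z$ satisfies $\varphi_R$ in dense time.

This is a finite computation. Each subformula needs six bits per step: one at $k\delta$, and one for each type in the open step. Lemma 1 computes the bits for $\mathsf U$ backward in time. For $\lozenge_I$, if $t+I$ meets an open step, it contains an initial or final segment of that step, and hence all of its types. The required value is therefore a disjunction of bits, and is constant on each open step.

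The verdict depends only on the finite word $(D(y_k),\omega(y_k))_k$, so a deterministic finite automaton computes it. Let $V^d$ be the maximal acceptance probability in the product of this automaton with the MDP. The transition probabilities are continuous in the action and $U$ is compact. Backward induction thus gives $V^d$ and an optimal deterministic policy.

### E. Proof of convergence

The controller $u^d$ runs an internal copy of the chain under this optimal policy. Lift $x$ to $\mathbb R^n$, and put $\kappa=p^3$ and $\Delta_j=x(j\ell)-\bar y_j$. At the end of block $j$, the controller computes
$$\xi_j=\int_{j\ell}^{(j+1)\ell}g(x)^{-1}\big(dx-f(x,u)\,dt+\kappa\Delta_j\,dt\big) \tag{12}$$
from the observed path. It passes $\xi_j$ to the rule of Lemma 7 and obtains the states and actions of block $j$. It applies these actions, each for time $\delta$, during block $j+1$. The input in the first block and all actions after the horizon are fixed arbitrarily. This defines an admissible, randomized, piecewise constant control.

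**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\varphi$ be any MITL formula. There are constants $C,c$ such that, for all sufficiently large integers $1/h$,
$$|V^d-V|\le C\rho\log^c(1/h),\qquad P^{u^d}(\varphi)\ge V-C\rho\log^c(1/h).$$
Here $\rho=h$ for chain (G), and $\rho=h^{1/3}$ for chain (N), which requires $\Sigma$ to be diagonal.

*Proof.* We couple the system and the chain in two settings.

- **(a)** The control is $u^d$, and the chain is its internal copy.
- **(b)** The control $u$ is arbitrary. Enlarge its space by independent random numbers, and generate the chain by (12) and Lemma 7. In block $j\ge2$, take $a_k=u((k+\upsilon_k)\delta-2\ell)$, where the $\upsilon_k$ are uniform on $[0,1]$ and drawn at time $(j-1)\ell$. In the first two blocks, use a fixed action.

In both settings, write $P$ for $P^u$, and consider the blocks that cover $[0,T]$.

*Step 1: change of measure.* Put $\vartheta=\kappa g(x)^{-1}\Delta_j$ on block $j$, and define
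$$\frac{d\tilde P}{dP}=\exp\Big(-\int\vartheta\cdot dw-\frac12\int|\vartheta|^2dt\Big).$$
On each block, $\vartheta$ has a bound known at the beginning of the block. The conditional Novikov criterion shows that $\tilde P$ is a probability measure. Under it, $\tilde w=w+\int\vartheta\,dt$ is a Wiener process with block increments (12). The density process is continuous, so each new random number remains uniform and independent of everything before it. Lemma 7 therefore applies under $\tilde P$. The norms below refer to this measure.

*Step 2: tracking.* Under $\tilde P$,
$$dx=(f(x,u)-\kappa\Delta_j)\,dt+g(x)\,d\tilde w.$$
Let $F_j(y)=\int_{j\ell}^{(j+1)\ell}f(y,u(t))\,dt$ and $r_j=F_j(\bar y_j)-\hat F_j(\bar y_j)-e_j$. With integrals over block $j$,
$$\Delta_{j+1}=(1-\kappa\ell)\Delta_j+r_j+\int\big(f(x,u)-f(\bar y_j,u)\big)dt+\int\big(g(x)-g(\bar y_j)\big)d\tilde w. \tag{13}$$

The partial sums of $r_j$ have norm $\preceq\rho$. Indeed, $F_{j+1}=\hat F_j$ in setting (a). In setting (b), the variables $\hat F_{j+2}(\bar y_j)-F_j(\bar y_j)$ are martingale differences bounded by $C\ell$, so their partial sums have norm $\preceq\sqrt\ell$. In either setting, shifting the summation index costs at most $C\ell+C\ell\sum_jO_j$, because $f$ is bounded and Lipschitz. The claim follows from Lemma 7 and $\sqrt\ell\preceq\rho$.

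Let $\Xi=\max_j\|\Delta_j\|_p$, which is finite by induction over the blocks. Since $\kappa\ell\le1$, on block $j$ we have
$$\big\|\textstyle\sup_t|x(t)-\bar y_j|\big\|_p\le2\Xi+Cp\sqrt\ell. \tag{14}$$
Iterate (13). The resulting weights $(1-\kappa\ell)^i$ are monotone, lie in $[0,1]$, and sum to at most $1/(\kappa\ell)$. Use summation by parts for the $r_j$, Minkowski's inequality for the drift, and (8) for the stochastic integral. We obtain
$$\Xi\le Cp^c\rho+C(\kappa^{-1}+p\kappa^{-1/2})(\Xi+p\sqrt\ell).$$
The coefficient of $\Xi$ on the right tends to zero. Hence $\Xi\preceq\rho$.

There are at most $h^{-3}$ blocks, so taking a maximum over them costs a factor of at most $e^3$ in $L^p$. Apply Markov's inequality to (14) and to $O_j$. For a sufficiently large constant $c'$ and $\epsilon=p^{c'}\rho$, we have
$$|x(t)-y_k|,\ |x(t)-y_{k+1}|\le\epsilon/3\qquad(k\delta\le t\le(k+1)\delta\le T), \tag{15}$$
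except with $\tilde P$-probability $e^{-p}=h$.

*Step 3: removing the extra drift.* The relative entropy of $\tilde P$ with respect to $P$ is
$$\tfrac12\tilde{\mathbb E}\int|\vartheta|^2dt\le CT\kappa^2\Xi^2\preceq\rho^2.$$
By Pinsker's inequality, the total variation distance between the two measures is $\preceq\rho$. So (15) also holds under $P$, except with probability $\preceq\rho$.

*Step 4: the verdict.* Suppose (15) holds. At a crossing, the segment from $y_k$ to $y_{k+1}$ meets a wall $\omega$. For small $\epsilon$, this is the nearest wall to both points, and their regions are $\omega^+,\omega^-$. Throughout the step, $x$ is within $\epsilon$ of each of $\omega,\omega^+,\omega^-$. On any other step, $x$ is within $\epsilon$ of $D(y_k)$. Thus $\hat z$ is defined and is $\epsilon$-close to $x$.

For small $h$, we have $T\le\log^3(1/\epsilon)$. Apply Proposition 1 to $\varphi_R$ and Lemma 6 to $\varphi$, both under $P$. Together with Step 3, they give
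$$|P^u(\varphi)-\tilde P(\text{the monitor accepts})|\preceq\rho.$$

By the first part of Lemma 7 and backward induction, the acceptance probability is at most $V^d+CTh^2$ in setting (b). In setting (a), it is at least $V^d-CTh^2$. The constants are uniform in $u$. Therefore
$$V\le V^d+Cp^c\rho,\qquad V^d-Cp^c\rho\le P^{u^d}(\varphi)\le V,$$
which proves both assertions. ∎

## IV. Example

A scalar safety problem shows that the exponent in the value bound for chain (G) cannot be improved. Take $n=1$, $f=0$, $g=1$ and $x_0=0$. For $b\in[\frac18,\frac14]$, let $\mathsf p$ hold on $(-b,b)$, and let $\varphi=\square_{[0,1]}\mathsf p$. Denote the value by $V(b)$.

**Proposition 2.** For each integer $1/h$, let $\tilde V^h(b)$ be any approximation that depends on $b$ only through the labels of the grid points. Then, for almost every $b$,
$$\limsup_{h\to0}\ |\tilde V^h(b)-V(b)|/h>0.$$
In particular, this holds for $V^d$ with chain (G).

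*Proof.* By scaling, $V(b)=P(\tau>b^{-2})$, where $\tau$ is the exit time of Brownian motion from $(-1,1)$. The density of $\tau$ is continuous and positive, so $V'(b)\ge c$ on $[\frac18,\frac14]$.

The grid cuts this range into $O(1/h)$ intervals, on each of which $\tilde V^h$ is constant. Hence, for $\theta>0$, the set where $|\tilde V^h-V|\le\theta h$ has measure at most $C\theta$. By Fatou's lemma, so does the set where this inequality holds for all small $h$. Now let $\theta\to0$.

Finally, for irrational $b$, the labels determine the regions of the grid points, and which of the two walls is nearest to a grid point does not depend on $b$. So the argument applies to $V^d$. ∎

The hypotheses also accommodate the robot model of [1], a Dubins car with $g=\frac12I$. Its heading is periodic, and its workspace can be placed inside a larger torus and rescaled. Let $\mathsf{in}$ label the workspace. Let the targets $R_1,R_2$ be rectangles that touch neither each other nor the workspace boundary. The product of each of these boundaries with the heading circle is a Lipschitz wall. From any initial state off the walls, Theorem 1 applies with either chain to the nested task
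$$\mathsf{in}\,\mathcal U_{[0,5]}\big(R_1\wedge(\mathsf{in}\,\mathcal U_{[3,5]}R_2)\big).$$

## V. Conclusions and future work

For drift control of a nondegenerate diffusion on a torus, with Lipschitz coefficients and disjoint Lipschitz label boundaries away from the initial state, every MITL objective has a convergent finite-state approximation. The Gaussian lattice chain gives first-order accuracy up to logarithms, for both the value and the controller. For the value, no method that reads the labels only on the grid has a better exponent on all instances.

The proof does not cover degenerate noise, intersecting label boundaries or punctual time intervals. We do not know the best exponent for the nearest-neighbor chain. It would also be useful to identify the formulas whose corrected monitors have polynomially many states.
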